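\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hb}{\widehat{\beta}}

\title{\textbf{The Exact Selection Threshold of the Nested Spike and Slab Estimator for Gaussian Designs with Bounded Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine where the nested spike and slab estimator of Yen and Yen, and its log-sum approximation, stop being sign consistent. We assume a standard Gaussian design, polynomially many covariates in groups of bounded size, non-zero coefficients of constant order, tuning parameters of polynomial order, and Gaussian noise that is small relative to the penalty. If the normalized penalty of the true vector is below an explicit constant, the global minimizer recovers every sign. If it is above that constant, the minimizer shrinks almost every true coefficient to nearly zero. For groups of equal size, the result gives the sharp condition for label invariance and the largest group penalty under which wrong labels do no harm. It also shows that, with the tuning of Yen and Yen and a moderate group penalty, the approximation has the same threshold as the exact estimator precisely up to $p=n^{7/4+o(1)}$. Finally, for equal group sizes and fixed noise level, a retuned version attains the limit for all estimators, $s+2\kappa r=n$, whatever the labels. Here $s$ true covariates lie in $r$ groups and $p=n^{1+\kappa+o(1)}$.
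\end{abstract}

\section{Introduction}
Covariates often come with group labels, and a selection method can use these labels to narrow its search. We consider the regression model
\begin{equation}
y=\sum_{k=1}^{m}X_{G_k}\beta_{G_k}+\epsilon ,
\end{equation}
where $y\in\mathbb{R}^n$ and the groups $G_1,\dots,G_m$, of sizes $q_1,\dots,q_m$, partition $\{1,\dots,p\}$. The group lasso \cite{yl} keeps or drops whole groups. To select within groups as well, Yen and Yen \cite{yy} nested one spike and slab prior inside another. They were led to the objective $V_\tau(b)=\|y-Xb\|^2+P_\tau(b)$, with
\begin{equation}
P_\tau(b)=\lambda\|b\|^2+\rho_1\sum_{j=1}^p g_\tau(b_j)+\rho_2\sum_{k=1}^m\sqrt{q_k}\,g_\tau(\|b_{G_k}\|).
\end{equation}
Here $g_\tau(x)=\log(1+|x|/\tau)/\log(1+1/\tau)$ for $\tau>0$, and $g_0(x)=\I\{x\ne0\}$. Let $\hb^\tau$ be a global minimizer of $V_\tau$. Then $\hb^0$ is their maximum a posteriori estimator, called gvsnss, and $\hb^\tau$ is its log-sum approximation.

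The theory in \cite{yy} takes $\tau=1/n$ and identifies the two estimators in the limit. Its Theorem 5.4 states sign consistency without an irrepresentable condition when $p=o(n/\log^2n)$ and $\lambda,\rho_1,\rho_2=O(\sqrt n)$. Its Theorem 5.3 states invariance to the labels when $\rho_2\max_k\sqrt{q_k}=o(\log n)$, although the simulations there show that wrong labels can hurt. It is natural to ask how far these conditions can be relaxed. Later work on concave penalties gives sufficient conditions for global minimizers \cite{zz,pz,phz}, and statistical physics predictions for the ungrouped log-sum penalty \cite{mro,mo}. To our knowledge, no exact threshold is known for the nested penalty.

In this paper we find that threshold for Gaussian designs with $p=n^{1+\kappa+o(1)}$, bounded groups and coefficients of constant order. The conditions on tuning and noise, given in Section \ref{model}, include the choice $\rho_1=\sqrt n$, $\tau=1/n$ with fixed noise level. We give a constant $\Phi$ such that $\hb^\tau$ is sign consistent when $\lim P_0(\beta)/(n\rho_1)<\Phi$, and is asymptotically no more accurate than the zero vector when the limit exceeds $\Phi$. The number of true covariates can therefore be proportional to $n$. The labels of the true covariates enter only through $P_0(\beta)$, so the effect of any mislabelling can be computed.

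For groups of equal size we draw three further conclusions. First, with $\rho_1=\sqrt n$, $\tau=1/n$ and a moderate group penalty, $\hb^\tau$ and $\hb^0$ have the same threshold if and only if $\kappa\le3/4$. Second, label invariance holds throughout the region of consistency when $\rho_2=o(\rho_1)$, and fails when $\rho_2/\rho_1$ has a positive limit. Third, at a fixed noise level, a different tuning attains the information-theoretic limit under every labelling.

Section \ref{threshold} states the assumptions, defines $\Phi$ and discusses earlier work. Section \ref{results} contains the results, and Section \ref{discussion} their limitations. The theorems are proved in the appendices.

\section{Notation}
Let $S=\{j:\beta_j\ne0\}$ and $R=\{k:G_k\cap S\neq\emptyset\}$, with sizes $s$ and $r$. We write $\ell=\log n$ and $g=g_\tau$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, and the smallest singular value by $\sigma_{\min}$. The matrix $X_T$ consists of the columns of $X$ indexed by $T$. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

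\section{The selection threshold}\label{threshold}
\subsection{Model}\label{model}
\textbf{Assumption 1.} The entries of $X$ are i.i.d.\ Normal$(0,1)$, and $\epsilon\sim$ Normal$(0,\sigma^2I)$ is independent of $X$. The groups are non-random, and their sizes belong to a fixed finite set $\mathcal{Q}$. For each $q\in\mathcal{Q}$ there are $m_q=n^{1+\kappa_q+o(1)}$ groups of size $q$, with $\kappa_q>0$. We put $\kappa=\max_q\kappa_q$.

\textbf{Assumption 2.} For some $d\in(0,\infty)$, $t\in(0,\infty]$ and $\omega\in[0,\infty)$,
\[
\rho_1=n^{1-2d+o(1)},\qquad \tau=n^{-t},\qquad \rho_2/\rho_1\to\omega,\qquad \lambda=O(\rho_1),
\]
where $\lambda,\rho_2\ge0$ and $t=\infty$ means $\tau=0$. The noise level, which may be zero or depend on $n$, satisfies $\sigma^2\ell^4=O(\min\{\rho_1,\ \rho_1^2/(n\tau^2)\})$.

\textbf{Assumption 3.} The vector $\beta$ is non-random, and $c_0\le|\beta_j|\le1/c_0$ for $j\in S$, with $c_0>0$ fixed. Moreover,
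\[
\frac{P_0(\beta)}{n\rho_1}=\frac1n\bigg(s+\frac{\rho_2}{\rho_1}\sum_{k\in R}\sqrt{q_k}+\frac{\lambda}{\rho_1}\|\beta\|^2\bigg)\to L<\infty .
\]

The tuning $\rho_1=\sqrt n$, $\tau=1/n$ of \cite{yy} corresponds to $d=1/4$ and $t=1$.

\subsection{Definition of the threshold}
Put $D=\min(d,t)$ and $\vartheta(u)=1-u/t$, so that $g(n^{-u})\to\vartheta(u)$ for $0\le u\le D$. A \emph{type} is one of the finitely many pairs
\begin{equation}
(\xi,\pi)=\Big(\frac{\kappa_q}{h},\ 1+\frac{\omega\sqrt q}{h}\Big),\qquad q\in\mathcal{Q},\quad h\in\{1,q\}.
\end{equation}
Let $\chi$ be the solution on $[0,D]$ of
\begin{equation}\label{chi}
-\chi'(u)=\min_{(\xi,\pi)}\frac{\pi\vartheta(u)-\chi(u)}{\xi},\qquad \chi(D)=0 .
\end{equation}
It exists and is unique because the right hand side is Lipschitz. The threshold is
\begin{equation}\label{Phi}
\Phi=\min_{(\xi,\pi)}\ \min_{0\le u\le D}\ \frac{\pi u+\xi\chi(u)}{u+\xi}.
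\end{equation}

The constant $\Phi$ is the normalized cost of fitting $y$ with redundant covariates only. Such a fit is built in stages. A stage that takes $h$ covariates from each chosen group of size $q$ has about $n^{\xi}$ choices per covariate. By using up a fraction $\delta/(\delta+\xi)$ of the remaining dimensions, it shrinks the residual by the factor $n^{-\delta}$. Once the residual has shrunk by $n^{-u}$, the new coefficients have size about $n^{-u}$ and cost only $\rho_1\pi\vartheta(u)$ each. Equation (\ref{chi}) describes many small stages, and (\ref{Phi}) allows one large stage before them.

\subsection{Connection with other approaches}
The log-sum penalty was studied by Cand\`es et al.\ \cite{cwb}. Sufficient conditions for global minimizers of concave penalties appear in \cite{cs,zz,pz}, and for an adaptive log penalty in \cite{ggg}. Pan et al.\ \cite{phz} showed that $O(s)$ Gaussian observations suffice for log-sum estimation when the smoothing parameter is exponentially small in $s$. Morita et al.\ \cite{mro,mo} used replica and state evolution calculations to study the ungrouped penalty when $p$ is proportional to $n$. Convex methods operate at larger sample sizes. The lasso needs $n$ of order $s\log p$ for sign recovery \cite{w1}; see \cite{czz} for the sparse group lasso.

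Wainwright \cite{w2} gave necessary and sufficient conditions for support recovery without matching constants. Sharp all-or-nothing thresholds for binary coefficients were obtained by Gamarnik and Zadik \cite{gz} and Reeves et al.\ \cite{rxz}. In our problem the competing vectors are real-valued, and the best one may use coefficients of many different orders of magnitude.

Several ingredients of our proofs are borrowed. Choosing one column from each block, by a second moment argument or in successive stages, comes from sparse regression codes \cite{vjt,vst}. Combining a net with a small ball estimate is standard in random matrix theory \cite{rv}. The converse in Theorem \ref{limit} uses Fano's inequality, as in \cite{w2}. The main new step is to count competing vectors at all scales at once and to match this count with a construction by duality.

\section{Asymptotic analysis}\label{results}
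\subsection{Sign consistency and $l_2$ estimation error}
\begin{theorem}\label{main}
Under Assumptions 1--3, $\min_bV_\tau(b)/(n\rho_1)\to\min(L,\Phi)$ in probability.
\begin{itemize}
\item[(i)] If $L<\Phi$, then whp the global minimizer is unique and
\[
\operatorname{sign}(\hb^\tau)=\operatorname{sign}(\beta),\qquad \|\hb^\tau-\beta\|\le C(\sigma+\rho_1/\sqrt n).
\]
\item[(ii)] If $L>\Phi$, then, uniformly over global minimizers,
\[
\#\{j\in S:|\hb^\tau_j|>1/\ell\}=o_P(s),\qquad \|\hb^\tau-\beta\|\ge(1-o_P(1))\|\beta\| .
\]
\end{itemize}
\end{theorem}
With $\rho_1=\sqrt n$ and fixed $\sigma$, the error jumps from $O(1)$ to at least order $\sqrt n$. The jump cannot be detected by exhibiting a solution of the subgradient equations, which is the method of \cite{yy}. Indeed, by Lemma \ref{local}, a strict local minimizer with the correct signs exists whp on both sides of the threshold as long as $\limsup s/n<1$.

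To evaluate $\Phi$, define
\begin{equation}\label{phi}
\varphi=\begin{cases}
\dfrac{D}{D+\kappa}, & t\ge D+\kappa,\\[2ex]
1-\dfrac{\kappa}{t}+\Big(\dfrac{D+\kappa}{t}-1\Big)e^{-D/\kappa}, & t<D+\kappa .
\end{cases}
\end{equation}
We say that the groups are \emph{equal} if they all have the same size $q\ge2$. In that case we write $w=\omega\sqrt q$.

\begin{theorem}\label{values}
(i) If $t\ge d+\kappa$, and in particular for the gvsnss estimator, then
\[
\Phi=\min_{q\in\mathcal{Q}}\ \min_{h\in\{1,q\}}\frac{(h+\omega\sqrt q)\,d}{hd+\kappa_q}.
\]
(ii) For equal groups and any $t$, we have $\Phi\le(1+w)\varphi$, with equality if and only if $(1+w)\varphi\le1$.
\end{theorem}
Thus $\varphi$ is the critical value of $s/n$ when $\lambda=\rho_2=0$. In the noiseless case with $d\ge t$, it equals $1-(\kappa/t)(1-e^{-t/\kappa})$.

\begin{corollary}\label{surrogate}
Suppose that Assumptions 1--3 hold, the groups are equal, and $w\le\kappa/d$. Then $\hb^\tau$ and $\hb^0$ have the same threshold if and only if $t\ge d+\kappa$. If $t<d+\kappa$, the interval
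\[
(1+w)\varphi<L<(1+w)d/(d+\kappa)
\]
is non-empty. For $L$ in this interval, $\hb^0$ is sign consistent, while $\hb^\tau$ fails as in Theorem \ref{main}(ii).
\end{corollary}
\emph{Proof of Corollary \ref{surrogate}.} The conditions $t<d+\kappa$ and $t<D+\kappa$ are equivalent. When they hold,
\[
\frac{D}{D+\kappa}-\varphi=\Big(\frac{D+\kappa}{t}-1\Big)\Big(\frac{\kappa}{D+\kappa}-e^{-D/\kappa}\Big)>0 .
\]
Hence $\varphi\le d/(d+\kappa)$, with equality exactly when $t\ge d+\kappa$. Since $(1+w)d/(d+\kappa)\le1$, Theorem \ref{values}(ii) shows that the two thresholds are the endpoints of the interval. Theorem \ref{main} gives the rest. \qed

\medskip
For $d=1/4$, $t=1$ and $w\le4\kappa$, the thresholds agree if and only if $p\le n^{7/4+o(1)}$. For example, with $p=n^3$, $q=4$ and $\rho_1=\rho_2=\sqrt n$, they are $1/3$ for $\hb^0$ and about $0.309$ for $\hb^\tau$.

\subsection{Label-invariance property}
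Let the groups be equal and let $\lambda=o(\rho_1)$. If $s/n\to\bar s$ and $r/n\to\bar r$, the phase boundary is the line
\begin{equation}\label{line}
\bar s+w\bar r=\Phi .
\end{equation}
By a \emph{labelling} we mean a non-random sequence of partitions into groups of size $q$. For a given $\beta$, the value of $r$ ranges from $\lceil s/q\rceil$ to $s$ as the labelling varies.

\begin{corollary}\label{labels}
Suppose that Assumptions 1 and 2 hold with equal groups and $\lambda=o(\rho_1)$. Let $\beta$ be non-random with $c_0\le|\beta_j|\le1/c_0$ on $S$ and $s/n\to\bar s$.
\begin{itemize}
\item[(i)] If $w=0$ and $\bar s<\varphi$, then $\hb^\tau$ is sign consistent under every labelling. The gvsnss estimates under any two labellings are identical whp.
\item[(ii)] If $w>0$ and $\Phi/(1+w)<\bar s<\Phi/(1+w/q)$, then $\hb^\tau$ is sign consistent when $r=\lceil s/q\rceil$, and fails as in Theorem \ref{main}(ii) when $r=s$.
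\item[(iii)] Sign consistency holds under every labelling and for every $\bar s<\varphi$ if and only if $w\le1/\varphi-1$.
\end{itemize}
\end{corollary}
\emph{Proof of Corollary \ref{labels}.} Passing to subsequences, we may assume that $r/n\to\bar r\le\bar s$, so that $L=\bar s+w\bar r$. Part (ii) is then immediate from Theorem \ref{main}. If $(1+w)\varphi\le1$ and $\bar s<\varphi$, then $L<(1+w)\varphi=\Phi$. If $(1+w)\varphi>1$, then $\Phi/(1+w)<\varphi$, and the estimator fails for $\bar s$ between these two numbers and $r=s$. This proves (iii) and, as $\varphi<1$, the first claim in (i). A minimizer of $V_0$ with support $S$ is the ridge estimator on $S$, which does not involve the labels. This proves the second claim. \qed

\medskip
In this model, then, the condition $\rho_2\sqrt q=o(\log n)$ of \cite{yy} can be replaced by $\rho_2=o(\rho_1)$ in the region of consistency, but not by $\rho_2=O(\rho_1)$. Part (iii) identifies the group penalties under which no labelling gives a lower threshold than ignoring the groups.

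The boundary also gives a critical mislabelling probability for a size-preserving version of the experiment in \cite{yy}. Let the true covariates fill $s/q$ groups. Let each of them, independently with probability $\eta$, exchange its label with a random redundant covariate. Since $m/n\to\infty$, we have $r/s\to\eta+(1-\eta^q)/q$ in probability. By (\ref{line}), the transition occurs where
\[
\bar s\,\{1+w\eta+w(1-\eta^q)/q\}=\Phi .
\]

\subsection{The limit for all estimators}
For $r\le s\le qr$, let $\mathcal{B}(s,r)$ be the set of vectors that have exactly $s$ non-zero entries, all in $[1,2]$, lying in exactly $r$ groups.

\begin{theorem}\label{limit}
Suppose that Assumption 1 holds with equal groups and fixed $\sigma>0$. Let $s/n\to\bar s<1$ and $r/n\to\bar r$.
\begin{itemize}
\item[(i)] Take $\lambda=0$, $\rho_1=\ell^4$, $\rho_2=2\kappa\rho_1/\sqrt q$ and $\tau=n^{-t}$ with $t\ge\kappa+1/2$. If $\bar s+2\kappa\bar r<1$, then $\hb^\tau$ is sign consistent uniformly over $\mathcal{B}(s,r)$.
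\item[(ii)] If $\bar s+2\kappa\bar r>1$, then every selector $\widehat S=\widehat S(y,X)$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal{B}(s,r)}\PP(\widehat S\ne S)\ge1-\frac{1-\bar s}{2\kappa\bar r}>0 .
\]
\end{itemize}
\end{theorem}
The tuning in (i) uses neither $s$ nor $r$, so a single estimator attains the limit whether the labels are right or wrong.

\section{Discussion}\label{discussion}
For Gaussian designs with bounded groups, the nested spike and slab estimator is sign consistent far beyond $p=o(n/\log^2n)$, up to an explicit boundary. With equal groups and fixed noise level, suitable tuning moves this boundary to the limit for all estimators.

These results concern global minimizers. They do not show that the coordinate descent algorithm of \cite{yy}, or any efficient algorithm, reaches the threshold. We have not treated general fixed designs, groups of growing size, or the critical case $L=\Phi$.

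\appendix
\section{Proof of Theorem \ref{main}}
We use two standard facts. An $N\times k$ standard Gaussian matrix with $k\le N$ has all its singular values within $\sqrt k+x$ of $\sqrt N$, except with probability at most $2e^{-x^2/2}$ \cite{ds}. Next, let $z$ be a standard Gaussian vector and $\mathcal{V}$ a finite set of unit vectors with mutual distances at least one. Then $\max_{v\in\mathcal{V}}z^Tv$ has mean at least $c\sqrt{\log|\mathcal{V}|}$ and variance at most one, by the Sudakov and Poincar\'e inequalities \cite{blm}.

Assumption 3 gives $r\le s=O(n)$ and $\|\beta\|^2=O(n)$. By the first fact and a union bound, whp
\begin{equation}\label{events}
\|\epsilon\|^2\le2n\sigma^2,\qquad\|y\|\le Cn,\qquad\|X_T\|\le C\sqrt{n\ell}\ \text{ for all }|T|\le2n .
\end{equation}
In particular, $V_\tau(\beta)=n\rho_1(L+o(1))$ whp. If a vector $v$ is split into pieces $v^{1},v^{2},\dots$ of $k$ entries each, in decreasing order of modulus, then
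\begin{equation}\label{shell}
\sum_{i\ge2}\|v^{i}\|\le\|v\|_1/\sqrt k .
\end{equation}
On $(0,\infty)$, $g(x)$ is non-decreasing and $g(x)/x$ is non-increasing. Hence $g(x)-g(x')\le C|x-x'|$ for $x\ge c_0$ and $x'\ge0$. With $\Delta(b)=\sum_{j\notin S}g(b_j)$, the Cauchy--Schwarz inequality gives, for all $b$,
\begin{equation}\label{near}
P_\tau(b)\ge P_\tau(\beta)+\rho_1\Delta(b)-C\rho_1\sqrt n\,\|b-\beta\| .
\end{equation}
We call $b$ \emph{near} if $\|b-\beta\|\le\sqrt n\,\ell^{-4}$, and \emph{far} otherwise.

\subsection{A dual description of the threshold}
Let $\psi$ solve on $[0,D]$ the equation
\begin{equation}\label{psi}
-\psi'(u)=\min_{(\xi,\pi)}\min\bigg\{\frac{\pi\vartheta(u)-\psi(u)}{\xi},\ \frac{\pi-\psi(u)}{\xi+u}\bigg\},\qquad\psi(D)=0 .
\end{equation}
Write $f=-\psi'$. For a given type, denote the two terms in braces by $A(u)$ and $B(u)$.

\begin{lemma}\label{dual}
The function $f$ is continuous, non-negative and non-increasing, with $f(0)>0$. Moreover $\psi(0)=\Phi$.
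\end{lemma}
\emph{Proof.} Being a minimum of finitely many $C^1$ functions, $f$ is Lipschitz. At an interior point where it is differentiable, its derivative equals that of any term attaining the minimum. We have
\[
A'=\frac{f-\pi/t}{\xi},\qquad B'=\frac{f-B}{\xi+u}\le0 .
\]
If $f=B$, then $B'=0$. If $f=A$, we subtract $\xi f=\pi\vartheta-\psi$ from $(\xi+u)f\le\pi-\psi$ to get $f\le\pi/t$, so $A'\le0$. Thus $f$ is non-increasing, and $f\ge f(D)\ge0$. If $f(0)$ were zero, then $\psi$ would vanish identically, contradicting (\ref{psi}) at $u=0$.

The comparison principle for differential equations gives $\psi\le\chi$. The function $(\pi u+\xi\psi(u))/(u+\xi)=\pi-\xi B(u)$ is non-decreasing and equals $\psi(0)$ at zero. Hence $\psi(0)\le\Phi$.

Conversely, let $u$ be the largest point at which some term $B$ attains the minimum. It exists because $A(0)=B(0)$. On $[u,D]$ the function $\psi$ solves (\ref{chi}), so it equals $\chi$ there. By convexity of $\psi$,
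\[
\psi(0)\ge\psi(u)+uB(u)=\frac{\pi u+\xi\chi(u)}{u+\xi}\ge\Phi .
\]
This completes the proof. \qed

\subsection{A lower bound for far vectors}
Let $\mathcal{F}$ be the set of far vectors with $V_\tau(b)\le(L+1)n\rho_1$.

\begin{lemma}\label{far}
Whp, uniformly over $b\in\mathcal{F}$,
\[
\frac{V_\tau(b)}{n\rho_1}\ge\Phi+\frac cn\#\{j\in S:|b_j|>1/\ell\}-o(1).
\]
\end{lemma}
\emph{Proof.} Define the depth of coordinate $j$ by $a_j=\max\{0,-\ell^{-1}\log|b_j|\}$, and the depth of group $k$ by $u_k=\min_{j\in G_k}a_j$. Let $K(a)=\#\{j:a_j\le a\}$. We first show that whp, uniformly over $b\in\mathcal{F}$ and $a\in[0,D]$,
\begin{equation}\label{count}
\sum_{k\notin R}\kappa_{q_k}\I\{u_k\le a\}+\sum_j(a-a_j)_+\ge n(a-o(1)).
\end{equation}

\textbf{Rounding.} Let $a$ belong to the grid $\ell^{-1}\mathbb{Z}\cap[\ell^{-1/2},D]$. Round $n^ab$ towards zero to get $z\in\mathbb{Z}^p$, and put $\tilde b=n^{-a}z$ and $v=b-\tilde b$. Then $z_j\ne0$ exactly when $a_j\le a$. Since $g(n^{-a})\ge c/\ell$,
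\[
|v_j|\le\min(|b_j|,n^{-a})\le C\ell n^{-a}g(b_j).
\]
Therefore $\|v\|_1\le C\ell n^{1-a}$ and $\|v\|\le C\sqrt\ell\,n^{1/2-a}=o(\sqrt n\,\ell^{-4})$. By (\ref{events}) and (\ref{shell}) with $k=n$, we have $\|Xv\|\le n^{1-a+o(1)}$. Also $\|y-Xb\|+\|\epsilon\|\le n^{1-d+o(1)}$. So there is a deterministic sequence $\eta_n\to0$ with
\begin{equation}\label{round}
\|X(\tilde b-\beta)\|\le n^{1-a+\eta_n},\qquad M(z):=\|\tilde b-\beta\|/\sqrt n\ge\ell^{-4}/2 .
\end{equation}

\textbf{A weighted union bound.} Give each $z\in\mathbb{Z}^p$ the weight
\[
W(z)=\prod_{k\notin R:\,z_{G_k}\ne0}\frac{n}{m_{q_k}}\ \prod_{j:\,z_j\ne0}\frac{|z_j|^{-1-1/\ell}}{\ell}.
\]
Since $\sum_{i\neq0}\ell^{-1}|i|^{-1-1/\ell}\le4$, summing group by group gives
\[
\sum_zW(z)\le\prod_{k\in R}5^{q_k}\prod_{k\notin R}\Big(1+\frac{5^{q_k}n}{m_{q_k}}\Big)\le e^{C_1n}.
\]
A chi-square variable with $n$ degrees of freedom is at most $nx^2$ with probability at most $(\sqrt e\,x)^n$. For fixed $z$, the first inequality in (\ref{round}) thus has probability at most $(\sqrt e\,n^{-a+\eta_n}/M(z))^n$. The vectors $z$ for which this bound is below $W(z)e^{-(C_1+1)n}$ contribute probability at most $e^{-n}$ in total, and the grid has $O(\ell)$ points. Hence whp every $z$ obtained from some $b\in\mathcal{F}$ satisfies
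\begin{equation}\label{code}
na\ell+n\log M(z)\le-\log W(z)+o(n\ell).
\end{equation}

Suppose that $K=K(a)\le n(1-1/\ell)$. For $z_j\ne0$ we have $\log|z_j|\le\ell(a-a_j)+\log_+|\tilde b_j|$, where $\log_+=\max(\log,0)$. By Jensen's inequality and $\|\tilde b\|^2\le Cn\max(1,M(z)^2)$,
\[
\sum_j\log_+|\tilde b_j|\le\frac K2\log\Big(1+\frac{\|\tilde b\|^2}{K}\Big)\le K\log_+M(z)+Cn .
\]
Now $(1+1/\ell)K\le n$, and $\log M(z)-\log_+M(z)\ge-C\log\ell$. Substituting into (\ref{code}) and dividing by $\ell$ gives (\ref{count}) at this grid point.

For general $a$, let $a'$ be the largest grid point with $a'\le a$ and $K(a')\le n(1-1/\ell)$, or let $a'=0$ if there is none. Then (\ref{count}) holds at $a'$, and $K>n(1-1/\ell)$ on $[a'+2\ell^{-1/2},a]$. The first sum in (\ref{count}) is non-decreasing in $a$, and the second equals $\int_0^aK$. So (\ref{count}) holds at $a$.

\textbf{Combining the scales.} By Lemma \ref{dual} there is a finite measure $\mu$ on $[0,D]$ with $\mu([u,D])=f(u)$. Set $f=\psi=0$ beyond $D$. Then $\int(a-u)_+\,\mu(da)=\psi(u)$, and integrating (\ref{count}) gives
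\begin{equation}\label{integrated}
\sum_{k\notin R}\kappa_{q_k}f(u_k)+\sum_j\psi(a_j)\ge n(\Phi-o(1)).
\end{equation}
On $[0,D]$, the function $(\psi-\vartheta)_+$ is convex and vanishes at $D$, so it is non-increasing. Consequently, any group with $u_k\le D$ satisfies
\[
\sum_{j\in G_k:\,a_j\le D}(\psi-\vartheta)(a_j)\le\max_{h\in\{1,q_k\}}h(\psi-\vartheta)(u_k)\le\omega\sqrt{q_k}\,\vartheta(u_k)-\kappa_{q_k}f(u_k).
\]
The last step is the inequality $f\le A$ for the two types of size $q_k$. We sum over the groups and use (\ref{integrated}) to obtain
\[
\sum_{a_j\le D}\vartheta(a_j)+\omega\sum_{u_k\le D}\sqrt{q_k}\,\vartheta(u_k)\ge n(\Phi-o(1))+\sum_{k\in R}\kappa_{q_k}f(u_k).
\]
The left hand side is at most $(1+o(1))V_\tau(b)/\rho_1$, because $g(n^{-u})\ge(1-o(1))\vartheta(u)$ uniformly on $[0,D]$. A group containing a coordinate with $|b_j|>1/\ell$ has $u_k\le\ell^{-1}\log\ell$, so $f(u_k)\ge f(0)/2$ for large $n$. The group sizes are bounded, and the lemma follows. \qed

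\subsection{Constructing a competing vector}
The next lemma provides one stage of the construction.

\begin{lemma}\label{cover}
Fix an integer $h\ge1$ and numbers $\alpha\in(0,1)$ and $\delta,\xi>0$ with $\delta(1-\alpha)<\alpha\xi$. Let $N\to\infty$, with $k=hK$, $k/N\to\alpha$ and $M=N^{h\xi+o(1)}$. Let $Z$ be a standard Gaussian matrix with $N$ rows, whose columns form $K$ blocks, each made of $M$ bundles of $h$ columns. Fix a unit vector $u\in\mathbb{R}^N$. Then whp there are a set $T$ consisting of one bundle from each block and a vector $x\in\mathbb{R}^T$ such that
\[
\sigma_{\min}(Z_T)\ge c\sqrt N,\qquad\|u-Z_Tx\|\le N^{-\delta},\qquad\|x\|^2\le C/(N\log N).
\]
\end{lemma}
\emph{Proof.} By rotation invariance, take $u$ to be the first basis vector. Let $z^T$ be the first row of $Z$, let $Z'$ be the remaining rows, and put $\zeta=N^{-\delta}$. We find many approximate null vectors of $Z'$, and then choose one that is well aligned with $z$.

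Draw $T$ by choosing a uniform bundle in each block. Let $v$ be supported on $T$, with $v_T=U/\|U\|$, where the entries of $U$ are independent and uniform on $[-2,-1]\cup[1,2]$. The non-zero entries of $v$ have modulus between $1/(2\sqrt k)$ and $2/\sqrt k$. Define
\[
\Lambda_v=(1+\zeta^{-2})^{(N-1)/2}\exp\{-\|Z'v\|^2/(2\zeta^2)\}.
\]
Let $v'$ be an independent copy of $v$, and put $\gamma=v^Tv'$. Gaussian integration gives $\E_{Z'}\Lambda_v=1$ and
\[
H:=\E_{Z'}\Lambda_v\Lambda_{v'}=\Big(1-\frac{\gamma^2}{(1+\zeta^2)^2}\Big)^{-(N-1)/2}\le\Big(\frac{2}{1-|\gamma|+\zeta^2}\Big)^{N/2}.
\]

\textbf{The second moment.} Let $\theta$ be the fraction of blocks in which $v$ and $v'$ use the same bundle. Then
\[
\E\theta=1/M,\quad\PP(\theta\ge\theta_0)\le2^KM^{-\theta_0K},\quad|\gamma|\le4\theta,\quad1-|\gamma|\ge(1-\theta)/4 .
\]
Fix a small $\eta\le1/8$. We treat three ranges of $\theta$.

If $\theta<\eta$, then $|\gamma|\le1/2$ and $H\le e^{N\gamma^2}$. Given the supports and the moduli of the entries, $\gamma$ is a Rademacher sum with variance at most $16\theta/k$. The conditional mean of $H$ is thus at most $(1-32N\theta/k)^{-1/2}\le1+C\theta$. This range contributes at most $1+o(1)$ to $\E H$.

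If $\eta\le\theta<1-\eta$, then $H\le C^N$. This range contributes at most $C^NM^{-\eta K}\le N^{-cN}$.

For $\theta\ge1-\eta$, note that $U$ is uniform on a set of volume $2^k$ inside a centred ball of volume at most $C^k$. So $v_T$ has density at most $C^k$ relative to the uniform law on the sphere. Given $T$ and $v'$, the event $1-|\gamma|\le4\varrho^2$ confines $v_T$ to two caps of radius $C\varrho$, and has probability at most $C^k\varrho^{k-1}$. We split according to $1-|\gamma|+\zeta^2\in[\varrho^2,4\varrho^2)$ for $\varrho=\zeta,2\zeta,4\zeta,\dots$. This bounds the conditional mean of $H$ by $C^N\zeta^{k-1-N}$. The range contributes at most
\[
C^N\zeta^{k-1-N}M^{-(1-\eta)K}=N^{N\{\delta(1-\alpha)-(1-\eta)\alpha\xi+o(1)\}}\le N^{-cN},
\]
provided that $\eta$ is small enough.

We conclude that $\E H\le1+o(1)$, and that $\E[H\I\{\gamma>1/2\}]\le N^{-4c_1N}$ for some $c_1>0$.

\textbf{Many separated vectors.} Call $v$ good if $\|Z'v\|\le2\zeta\sqrt N$ and $\|Z'x\|\ge c\sqrt N\|x\|$ for all $x\perp v$ supported on $T$. Under the law of $Z'$ tilted by $\Lambda_v$, the entries of $Z'v$ are independent centred normals with variance at most $\zeta^2$, and $Z'$ is still standard Gaussian on $v^\perp$. So $v$ is good with tilted probability $1-o(1)$, uniformly in $v$.

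Let $\nu$ be the measure with density $\Lambda_v\I\{v\text{ good}\}$ relative to the law of $v$. By the Chebyshev and Markov inequalities, whp $\nu$ has mass at least $1/2$ and $(\nu\otimes\nu)\{\gamma>1/2\}\le N^{-3c_1N}$. Draw $\lfloor N^{c_1N}\rfloor$ independent points from $\nu$, normalized. The expected number of pairs with $\gamma>1/2$ is below one. Hence there are that many good vectors with mutual distances at least one.

\textbf{Using the first row.} These vectors can be chosen from $Z'$ alone, which is independent of $z$. So whp one of them has $z^Tv\ge c\sqrt{N\log N}$. The vector $x=v_T/(z^Tv)$ then satisfies the last two claims.

Whp all entries of $z$ are $O(\sqrt{\log N})$, so that $\|z_T\|\le C\sqrt{N\log N}$. Take a unit vector $av+x'$ supported on $T$, with $x'\perp v$, and put $Y=\|Z(av+x')\|/\sqrt N$. The rows $Z'$ give $\|x'\|\le C(Y+\zeta)$, and the first row gives $|a|\le C(Y+\|x'\|)$. Thus $1\le C(Y+\zeta)$, which proves the first claim. \qed

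\begin{lemma}\label{competitor}
For every $\eta>0$, whp $\min_bV_\tau(b)\le n\rho_1(\Phi+\eta)$.
\end{lemma}
\emph{Proof.} \textbf{Choosing the stages.} Consider depths $0=a_0<a_1<\dots<a_J=D$ and types $(\xi_i,\pi_i)$. Put $\delta_i=a_i-a_{i-1}$ and $\alpha_i=\delta_i/(\delta_i+\xi_i)$, and define
\begin{equation}\label{recursion}
F_J=0,\qquad F_{i-1}=\alpha_i\pi_i\vartheta(a_{i-1})+(1-\alpha_i)F_i .
\end{equation}
Take a depth $u$ and a type that attain (\ref{Phi}), and use this type for a first step from $0$ to $u$. Divide $[u,D]$ into equal steps of length $\delta$, each with a type attaining the minimum in (\ref{chi}) at its left end. Empty steps are omitted. On the short steps, $\chi(a_i)$ satisfies (\ref{recursion}) up to an error $O(\delta^2)$ per step. Hence $F_0=\Phi+O(\delta)$, and we fix the stages so that $F_0<\Phi+\eta/2$.

Now increase each $\alpha_i$ slightly, keeping $F_0<\Phi+\eta/2$ in (\ref{recursion}). There is then an $\eta'>0$ such that $(\delta_i+\eta')(1-\alpha_i)<\alpha_i\xi_i$ for all $i$.

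\textbf{Choosing the covariates.} For each size, split the groups outside $R$ into $J+1$ nearly equal pools. Their columns are independent of $y$. We choose sets $T_1,\dots,T_J$ in turn. Let $\Pi_i$ be the projection onto the orthogonal complement of the columns in $T_1,\dots,T_i$, with $\Pi_0=I$. Let $N_i$ be its rank, and put $y_i=\Pi_iy$.

Suppose that the type of stage $i$ comes from $(q,h)$. The first $h$ columns of each group of size $q$ in pool $i$ form a bundle. Given $y$ and the earlier pools, these columns are standard Gaussian after projection onto the range of $\Pi_{i-1}$. We apply Lemma \ref{cover} in that space, with parameters $\alpha_i$, $\delta_i+\eta'$, $\xi_i$ and the direction of $y_{i-1}$. Whp it gives a set $T_i$ with
\[
|T_i|=(\alpha_i+o(1))N_{i-1},\quad\sigma_{\min}(\Pi_{i-1}X_{T_i})\ge c\sqrt n,\quad\|y_i\|\le Cn^{1-a_i-\eta'}.
\]

Let $T_{J+1}$ consist of $2n$ columns from distinct groups of the last pool. If $d\le t$, put $b^{J+1}=0$. If $t<d$, let $b^{J+1}$ be the shortest solution of $\Pi_JX_{T_{J+1}}b^{J+1}=y_J$, so that $\|b^{J+1}\|\le Cn^{1/2-t-\eta'}$ whp. Let $b^1,\dots,b^J$ be the least squares coefficients of $y-X_{T_{J+1}}b^{J+1}$ on $X_{T_1},\dots,X_{T_J}$, and let $b$ collect all these blocks. The residual $y-Xb$ equals $y_J$ if $d\le t$, and is zero otherwise. In both cases $\|y-Xb\|^2=o(n\rho_1)$.

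\textbf{Bounding the penalty.} Applying $\Pi_{i-1}$ to $y-Xb$ and using (\ref{events}), we get
\[
c\sqrt n\,\|b^i\|\le2\|y_{i-1}\|+C\sqrt{n\ell}\sum_{i'>i}\|b^{i'}\|.
\]
Since $J$ is fixed, backward induction gives $\|b^i\|\le n^{1/2-a_{i-1}+o(1)}$. By concavity of $g$, the coordinate and group penalties of block $i\le J$ add up to at most $\rho_1|T_i|\{\pi_i\vartheta(a_{i-1})+o(1)\}$. Those of block $J+1$ are $o(n\rho_1)$. By (\ref{recursion}), the total is at most $n\rho_1(F_0+o(1))$.

It remains to bound the ridge term. Let $x$ be the vector given by Lemma \ref{cover} at the first stage. The bounds above imply $\|X_{T_1}(b^1-\|y\|x)\|\le n^{1-a_1+o(1)}$. Therefore $\|b\|\le\|y\|\|x\|+n^{1/2-a_1+o(1)}=O(\sqrt{n/\ell})$, and $\lambda\|b\|^2=o(n\rho_1)$. \qed

\subsection{Near vectors}
\begin{lemma}\label{local}
Suppose that $\limsup s/n<1$. Then whp there is a vector $b^\circ$ with $\operatorname{sign}(b^\circ)=\operatorname{sign}(\beta)$ and $\|b^\circ-\beta\|\le C(\sigma+\rho_1/\sqrt n)$, such that $V_\tau(b)>V_\tau(b^\circ)$ for every near $b\ne b^\circ$.
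\end{lemma}
\emph{Proof.} Put $\Gamma^2=n\sigma^2+\rho_1^2$. Assumption 2 gives
\begin{equation}\label{Gamma}
\Gamma^2\ell^2=o(n\rho_1),\qquad\tau^2\Gamma^2\ell^3=o(\rho_1^2).
\end{equation}
There are $e^{o(n)}$ sets $T$ with $|T|\le n/\ell^2$. Hence whp
\begin{equation}\label{smin}
\sigma_{\min}(X_{S\cup T})\ge c\sqrt n\quad\text{for all }|T|\le n/\ell^2 .
\end{equation}

\textbf{The candidate.} Let $\tilde g=g$ on $[c_0/2,\infty)$. On $[0,c_0/2]$, let $\tilde g$ be the even quadratic that matches the value and slope of $g$ at $c_0/2$. For $b$ supported on $S$, define
\[
\tilde P(b)=\lambda\|b\|^2+\rho_1\sum_{j\in S}\tilde g(|b_j|)+\rho_2\sum_{k\in R}\sqrt{q_k}\,\tilde g(\|b_{G_k}\|).
\]
The gradient of $\tilde P$ is $C\rho_1$-Lipschitz, and $|\partial_j\tilde P(b)|\le C\rho_1$ whenever $b_j=\beta_j$. Since $\rho_1=o(n)$, the function $\tilde V(b)=\|y-Xb\|^2+\tilde P(b)$ is $cn$-strongly convex on $\mathbb{R}^S$. Let $b^\circ$ be its minimizer.

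If $x\in\mathbb{R}^S$ and $\tilde V(\beta+x)\le\tilde V(\beta)$, then
\[
\|Xx\|^2\le2\|\epsilon\|\|Xx\|+C\rho_1\sqrt n\,\|x\|+C\rho_1\|x\|^2 .
\]
With (\ref{smin}), this gives $\|x\|\le C\Gamma/\sqrt n$ and $\|y-X(\beta+x)\|\le C\Gamma$. In particular, $b^\circ$ satisfies the stated error bound.

For $j\in S$, let $b^{(j)}$ minimize $\tilde V$ subject to $b_j=\beta_j$. We set $b^{(j)}=\beta$ if $\sigma_{\min}(X_{S\setminus\{j\}})<c\sqrt n$. The residual $y-Xb^{(j)}$ is independent of the column $X_j$, and its norm is at most $C\Gamma$ on the events above. So whp $|X_j^T(y-Xb^{(j)})|\le C\Gamma\sqrt\ell$ for all $j\in S$. Only the $j$th entry of $\nabla\tilde V(b^{(j)})$ can be non-zero, and strong convexity gives
\[
|b^\circ_j-\beta_j|\le\|b^\circ-b^{(j)}\|\le C\Gamma\sqrt\ell/n=o(1).
\]
Thus $b^\circ$ has the correct signs, $|b_j^\circ|\ge3c_0/4$ on $S$, and $V_\tau(b^\circ)=\tilde V(b^\circ)\le V_\tau(\beta)$. The columns outside $S$ are independent of $y-Xb^\circ$. So whp we also have $|X_j^T(y-Xb^\circ)|\le C\Gamma\sqrt\ell$ for all $j\notin S$.

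\textbf{Excluding other near vectors.} Let $b$ be near with $V_\tau(b)\le V_\tau(b^\circ)$. Put $x=b-b^\circ$ and $\Delta=\Delta(b)$. By (\ref{near}) and $\|\epsilon\|^2\le Cn\rho_1\ell^{-4}$, we have $\Delta\le Cn\ell^{-4}$.

The difference $\tilde g-g$ is at most one and vanishes on $[c_0/2,\infty)$. A coordinate in $S$, or the restriction of $b$ to $G_k\cap S$ with $k\in R$, must move at least $c_0/4$ from $b^\circ$ for its norm to fall below $c_0/2$. Hence $P_\tau(b)\ge\tilde P(b_S)+\rho_1\Delta-C\rho_1\|x\|^2$. Expanding around $b^\circ$ and using $\nabla\tilde V(b^\circ)=0$, we obtain
\begin{equation}\label{basic}
\|Xx\|^2+\rho_1\Delta\le C\Gamma\sqrt\ell\,\|x_{S^c}\|_1+C\rho_1\|x\|^2 .
\end{equation}
Let $T=\{j\notin S:|b_j|>\tau\}$, and let $v$ be the restriction of $x$ to $(S\cup T)^c$. From the form of $g$, we have $|T|\le C\ell\Delta$ and $\|v\|_1\le C\tau\ell\Delta$. The first term on the right of (\ref{basic}) is therefore at most $C\Gamma\ell\sqrt\Delta\,\|x\|+C\Gamma\tau\ell^{3/2}\Delta$. By (\ref{Gamma}) and the arithmetic--geometric mean inequality,
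\begin{equation}\label{upper}
\|Xx\|^2+\rho_1\Delta/2\le C\Gamma^2\ell^2\rho_1^{-1}\|x\|^2=o(n)\|x\|^2 .
\end{equation}

On the other hand, split $v$ as in (\ref{shell}) with $k=\lfloor n/(2\ell^2)\rfloor$. Apply (\ref{smin}) to $T$ together with the first piece, and (\ref{events}) to the other pieces. This gives
\[
\|Xx\|\ge c\sqrt n\,\|x\|-C\ell^{3/2}\|v\|_1 .
\]
Multiplying the bound $\Delta\le Cn\ell^{-4}$ by the bound on $\Delta$ in (\ref{upper}), we find
\[
\ell^3\|v\|_1^2\le C\tau^2\ell^5\Delta^2\le Cn\,\tau^2\Gamma^2\ell^3\rho_1^{-2}\|x\|^2=o(n)\|x\|^2 .
\]
So $\|Xx\|^2\ge cn\|x\|^2$, and (\ref{upper}) forces $x=0$. \qed

\medskip
\emph{Proof of Theorem \ref{main}.} By (\ref{near}), every near vector has $V_\tau(b)\ge n\rho_1(L-o(1))$. Whp every global minimizer is near or belongs to $\mathcal{F}$, so Lemma \ref{far} gives the lower bound on the minimum. The upper bound follows from $V_\tau(\beta)=n\rho_1(L+o(1))$ and Lemma \ref{competitor}.

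Suppose that $L<\Phi$. Let $q=\max\mathcal{Q}$ and $\pi=1+\omega/\sqrt q$. Then $L\ge\pi\limsup s/n$, while taking $u=D$ in (\ref{Phi}) gives $\Phi<\pi$. Hence $\limsup s/n<1$. By Lemma \ref{far}, whp every global minimizer is near, and by Lemma \ref{local} it equals $b^\circ$. This proves (i).

Suppose that $L>\Phi$. Then $s\ge cn$, because $P_0(\beta)\le C\rho_1s$. By Lemma \ref{competitor}, whp every global minimizer lies in $\mathcal{F}$. Comparing Lemmas \ref{far} and \ref{competitor} gives $\#\{j\in S:|\hb^\tau_j|>1/\ell\}=o_P(n)$. Each of the other coordinates in $S$ contributes at least $(|\beta_j|-1/\ell)^2$ to $\|\hb^\tau-\beta\|^2$. This proves (ii). \qed

\section{Proof of Theorem \ref{values}}
By Lemma \ref{dual}, it suffices to evaluate the unique solution of (\ref{psi}) at zero.

\textbf{Part (i).} Here $D=d$. Let $f_0=\min_{(\xi,\pi)}\pi/(d+\xi)$ and $\psi(u)=(d-u)f_0$. Then $B\ge f_0$ for every type, with equality for a minimizing type. Since $t\ge d+\xi$,
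\[
\pi\vartheta(u)\ge f_0(d+\xi)(1-u/t)\ge f_0(d+\xi-u),
\]
which says that $A\ge f_0$. So $\psi$ solves (\ref{psi}), and $\Phi=df_0$.

\textbf{Part (ii).} Let $\psi_1$ solve (\ref{psi}) with the single type $(\kappa,\pi)$, where $\pi=1+w$, and put $f_1=-\psi_1'$. We claim that $\psi_1(0)=\pi\varphi$. For $t\ge D+\kappa$ this is the computation in part (i). For $t<D+\kappa$, solve $f_1=A$. This gives $\kappa f_1'=f_1-\pi/t$ and $f_1(D)=\pi\vartheta(D)/\kappa$, so
\[
f_1(u)=\frac\pi t-\frac\pi\kappa\Big(\frac{D+\kappa}{t}-1\Big)e^{-(D-u)/\kappa}<\frac\pi t .
\]
The inequality implies $B\ge f_1$, so this is indeed the solution, and $\psi_1(0)=\pi-\kappa f_1(0)=\pi\varphi$. The comparison principle gives $\psi\le\psi_1$, and hence $\Phi\le(1+w)\varphi$.

Suppose that $\psi_1(0)\le1$. As $\psi_1$ is convex and $\psi_1(D)=0$, we have $\psi_1\le\vartheta$ and $\psi_1+uf_1\le1$. We add $q-1$ times these inequalities to $\psi_1+\kappa f_1\le(1+w)\vartheta$ and $\psi_1+(\kappa+u)f_1\le1+w$, respectively. The results are $f_1\le A$ and $f_1\le B$ for the second type $(\kappa/q,1+w/q)$. Hence $\psi=\psi_1$ and $\Phi=(1+w)\varphi$.

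Conversely, suppose that $\psi(0)=\psi_1(0)$. Since $\psi\le\psi_1$, we have $f_1(0)\le f(0)$. Therefore
\[
1+w-\Phi=\kappa f_1(0)\le\kappa f(0)\le q+w-q\Phi ,
\]
and $(1+w)\varphi=\Phi\le1$. \qed

\section{Proof of Theorem \ref{limit}}
\textbf{Part (i).} Assumption 2 holds with $d=1/2$ and $w=2\kappa$. Theorem \ref{values}(i) gives $\Phi=1$, while $L=\bar s+2\kappa\bar r$. Theorem \ref{main}(i) applies to every sequence of vectors in $\mathcal{B}(s,r)$, which yields uniformity.

\textbf{Part (ii).} Draw $S$ uniformly from the admissible supports, and draw the non-zero coefficients independently and uniformly from $[1,2]$. The logarithm of the number of supports is at least $\log\binom mr=(\kappa\bar r+o(1))n\ell$.

Let $\mathrm{h}$ denote differential entropy. Each entry of $y$ has variance at most $4s+\sigma^2$, so $\mathrm{h}(y\mid X)\le n\ell/2+O(n)$. Given $S$ and $X$, the components of $y$ in the column space of $X_S$ and in its orthogonal complement are independent. Adding independent noise does not reduce entropy, and $\mathrm{h}(\beta_S\mid S)=0$. Therefore
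\[
\mathrm{h}(y\mid S,X)\ge\tfrac12\E\log\det(X_S^TX_S)-O(n)\ge s\ell/2-O(n).
\]
The last step holds because the determinant is distributed as a product of chi-square variables with $n,n-1,\dots,n-s+1$ degrees of freedom. The mutual information between $S$ and $(y,X)$ is thus at most $(n-s)\ell/2+O(n)$. Fano's inequality completes the proof. \qed

\end{document}
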